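# Product formulas beyond structural imsets: equality in information inequalities

Claude

*Autonomous unpublished manuscript*

An imset imposes two conditions on a probability measure: a linear equation for its multiinformation function and a product formula for its marginal densities. The two are known to be equivalent for structural imsets and measures with finite multiinformation. We determine all imsets for which the equation is equivalent to the formula on the support of the measure. They are those which express, up to sign, a valid information inequality, of Shannon type or not. The equivalence then holds for every measure having a density with respect to a product measure, with a stability estimate independent of the state spaces. The formula extends outside the support if such an imset is structural or is nonzero at the basic set. An example with 72 binary variables shows that it need not extend otherwise.

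AMS classification: 62B10, 94A17, 68T30.

## INTRODUCTION

Studený [1] proved that three descriptions of conditional independence (CI) agree for a regular structural imset and a measure with finite domain: a list of CI-statements, an equation for multiinformation, and a product formula. His monograph [2, Theorem 4.1] removes regularity and admits all measures with finite multiinformation. This is the strongest version known to us.

Structural imsets correspond to balanced inequalities of Shannon type, that is, to nonnegative combinations of conditional mutual informations. The proofs in [1,2] rest on this decomposition. It is unavailable for other information inequalities, the first of which was found by Zhang and Yeung [3]. Equality cases have been studied for particular inequalities, recently for that of Zhang and Yeung [4] and for those of Han and Shearer type [5]. Majenz [6] used first-order conditions to study measures on extreme rays of the entropy cone.

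Here the decomposition is dispensed with. We show that validity of the inequality, up to sign, is necessary and sufficient for the equation to be equivalent to the product formula on the support. Finite multiinformation is not needed, and the equivalence is made quantitative. Outside the support a new phenomenon appears: for a valid imset the formula always survives as an inequality, but this inequality can be strict. The precise statement is in Section 6.

Several tools are borrowed. Lemma 2 uses the variational formula for relative entropy, as in the duality between entropy and Brascamp–Lieb inequalities [7]. Bounding a sum of ratios of marginals by one is a known way to prove particular information inequalities [8]; we argue in the opposite direction. Pointwise counterparts of entropy inequalities appear in [9], for Kolmogorov complexity with logarithmic error, and in [10], for Shannon-type inequalities. Lemma 3 adapts the Pinsker–Barron estimate [11]. Section 5 combines the copying of [3] with the Ahlswede–Körner lemma as used in [12,13]; compare the geometric use of such extensions in [14].

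## NOTATION AND CONVENTIONS

The basic set $N$ is finite, with at least two elements. Unions are often written by juxtaposition, and $\delta_T$ is the indicator of the set $T$ among the subsets of $N$. A class of subsets is *ascending* if it is closed under supersets. The positive and negative parts of a function $w$ are $w_+$ and $w_-$. We put $0^0=1$.

A measure over $N$ is a probability measure $P$ on a product of measurable spaces $\Omega_i$, $i\in N$. It is *discrete* if all $\Omega_i$ are finite. Its marginal for $S\subset N$ is $P^S$. Entropy, conditional mutual information and relative entropy are written $H$, $I$ and $D(\cdot\|\cdot)$, with natural logarithms.

## 1. PRODUCT FORMULAS FOR MEASURES WITH DENSITIES

This section fixes the conditions to be compared. Imsets are identified with what [1] calls their natural extensions.

**Def. 1** (imset, structural imset)
An *imset* is an integer-valued function $u$ on the subsets of $N$ such that
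$$\sum_S u(S)=0,\qquad \sum_{S\ni j}u(S)=0\quad\text{for all } j\in N. \tag{1.1}$$
For pairwise disjoint $A,B,C$ with $A,B$ nonempty, put
$$i(A,B|C)=\delta_{ABC}-\delta_{AC}-\delta_{BC}+\delta_C.$$
An imset $u$ is *structural* if $nu$ is a sum of such imsets for some integer $n\ge1$. Its *dependency model* $I_u$ then consists of the triplets $\langle A,B,C\rangle$ for which $nu-i(A,B|C)$ is structural for some $n\geq1$.

**Def. 2** (marginally continuous measure)
A measure $P$ is *marginally continuous* if $P\ll\mu=\prod_i\mu_i$ for some $\sigma$-finite measures $\mu_i$. We fix such a $\mu$ and finite versions $f_S$ of the densities of $P^S$, with $f_\emptyset=1$. Each $f_S$ is regarded as a function on the whole product, depending only on the coordinates in $S$.

All $f_S$ are positive $P$-a.e. For $S\subset T$ we have $f_T=0$ $\mu$-a.e. on $\{f_S=0\}$. Furthermore, $A\perp B\,|\,C$ holds in $P$ iff $f_{ABC}f_C=f_{AC}f_{BC}$ $\mu$-a.e. [2, §2.3].

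**Def. 3** (product formula, complying)
For an imset $u$ and a marginally continuous $P$ put
$$\Pi_u^{\pm}=\prod_S f_S^{\,u_\pm(S)},\qquad L_u=\sum_S u(S)\ln f_S,\qquad \Delta_u(P)=\int L_u\,dP,$$
the last whenever the integral exists in $[-\infty,\infty]$. We write $L_u^P$ if the measure needs to be shown. We say that $P$

- *satisfies the product formula* if $\Pi_u^+=\Pi_u^-$ $\mu$-a.e.;
- *satisfies it on the support* if $\Pi_u^+=\Pi_u^-$ $P$-a.e., that is, $L_u=0$ $P$-a.e.;
- *complies with* $u$ if $\Delta_u(P)=0$.

For discrete $P$ and counting measures, $f_S(x)=P^S(x_S)$ and $\Delta_u(P)=-\sum_S u(S)H(S)$. The three conditions are then conditions (a), (b), (c) of the theorem in [1]. If $P$ has finite multiinformation, $\Delta_u(P)$ is the scalar product of $u$ with the multiinformation function, as in [2].

**Remark** By (1.1), replacing the $\mu_i$ by equivalent measures multiplies $\Pi_u^+$ and $\Pi_u^-$ by the same positive function. We may therefore take the $\mu_i$ to be probability measures when convenient.

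## 2. VALID IMSETS

We now introduce two classes of imsets, both containing the structural ones.

**Def. 4** (valid, rooted and locally valid imsets)
An imset $u$ is *valid* if $\Delta_u(P)\ge0$ for every discrete $P$. A valid imset is *rooted* if there is a set $T$, its *root*, with $u(T)\neq0$ and $u(S)=0$ for all $S\not\subset T$. An imset is *locally valid* if some positive multiple of it is a sum of rooted imsets.

Each $i(A,B|C)$ is rooted, so structural imsets are locally valid. Every valid imset with $u(N)\ne0$ is rooted.

**Example 1**
Let $N=\{a,b,c,d\}$. The inequality of [3],
$$I(a;b)+I(a;cd)+3I(c;d|a)+I(c;d|b)-2I(c;d)\ge0,$$
says that the imset
$$z=4\delta_{acd}+\delta_{bcd}+\delta_{ab}+\delta_a+2\delta_c+2\delta_d-3\delta_{ac}-3\delta_{ad}-3\delta_{cd}-\delta_{bc}-\delta_{bd}$$
is valid. Hence $z'=z+i(c,d|ab)$ is rooted.

Neither imset is structural. Indeed, let $h$ be $0$ on $\emptyset$, $2$ on singletons, $3$ on pairs other than $ab$, and $4$ elsewhere. This function is submodular, so $\sum_S u(S)h(S)\le0$ for structural $u$. For both $z$ and $z'$ the sum equals $1$.

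**Lemma 1**
Let $u$ be valid and let $T$ be maximal among the sets with $u(T)\ne0$. Then $u(T)>0$.

**Proof:** By (1.1), $|T|\ge2$. Let $P$ be uniform on the binary vectors having an even sum over $T$. Then $H(S)=(|S|-1)\ln2$ for $S\supset T$, and $H(S)=|S|\ln2$ otherwise. As $\sum_Su(S)|S|=0$, we get $0\le\Delta_u(P)=u(T)\ln2$. ■

## 3. AN EXPONENTIAL INEQUALITY

In this section validity, which concerns the mean of $L_u$ for all discrete measures, is turned into a bound on the lower tail of $L_u$ for a single measure.

**Def. 5** (height)
The *height* of an imset $u$ is
$$\kappa(u)=\max\Big\{\sum_{S\in\mathcal A}u(S)\ ;\ \mathcal A\text{ an ascending class}\Big\}.$$

By Lemma 1, a nonzero valid imset has height at least $1$. The height of $i(A,B|C)$ is $1$.

**Lemma 2**
Let $u\ne0$ be valid and $\kappa=\kappa(u)$. Every marginally continuous $P$ satisfies
$$\int e^{-L_u/\kappa}\,dP\le1. \tag{3.1}$$
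If $\kappa$ is replaced by any smaller positive number, the integral is unbounded, even over measures with binary variables.

**Proof:**
I. *Discrete measures.* Let $Z$ be the integral in (3.1). Let $Q$ have density $e^{-L_u^P/\kappa}/Z$ with respect to $P$, and put $d(S)=D(Q^S\|P^S)$. The function $d$ is nonnegative and nondecreasing, so its upper level sets are ascending classes. Thus
$$\sum_Su(S)d(S)=\int_0^{d(N)}\sum_{S:\,d(S)>t}u(S)\,dt\le\kappa\,d(N).$$
Validity, applied to $Q$, gives
$$0\le\Delta_u(Q)=\int L_u^P\,dQ+\sum_Su(S)d(S)\le\int L_u^P\,dQ+\kappa D(Q\|P)=-\kappa\ln Z.$$

II. *General measures.* Take the $\mu_i$ to be probability measures. The density $f_N$ is measurable with respect to a product of countably generated sub-$\sigma$-algebras. So are the $f_S$, in the versions obtained from $f_N$ by integration. Generate each of these $\sigma$-algebras by a refining sequence of finite partitions.

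Let $P_n$ be the discrete measure induced by $P$ on the $n$-th partitions. Let $f_S^{(n)}$ be the conditional $\mu$-expectation of $f_S$ given the product of these partitions. It is the ratio of the $P^S$-measure of a cell to its product measure. By (1.1) the denominators cancel in $\sum_Su(S)\ln f_S^{(n)}$, so this sum is $L_u^{P_n}$ evaluated at the cell. By martingale convergence it tends to $L_u^P$ $P$-a.e. Part I and Fatou's lemma yield (3.1).

III. *Optimality.* Let $\mathcal A$ attain the maximum in Def. 5. Since $\kappa\ge1$, we have $N\in\mathcal A$ and $\emptyset\notin\mathcal A$. Let $P_0$ be uniform on the binary vectors whose set of zero coordinates is not in $\mathcal A$. Then $P_0^S(0)>0$ iff $S\notin\mathcal A$.

Mix $P_0$ with the point mass at the zero vector, giving the latter weight $\varepsilon$. The marginals of the mixture at $0$ equal $\varepsilon$ for $S\in\mathcal A$ and have positive limits otherwise. The contribution of the zero vector to $\int e^{-L_u/k}dP$ is therefore of order $\varepsilon^{1-\kappa/k}$. This is unbounded if $0<k<\kappa$. ■

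**Lemma 3**
Let $u\neq0$ be valid and $P$ marginally continuous. Then $\Delta=\Delta_u(P)$ exists in $[0,\infty]$ and
$$\Delta\le\int|L_u|\,dP\le\Delta+\sqrt{2\kappa(u)\Delta}. \tag{3.2}$$

**Proof:** Write $L=L_u$ and $\kappa=\kappa(u)$. By (3.1), $L_-$ is integrable, so $\Delta$ exists. We may assume $\Delta<\infty$.

The measure with density $e^{-L/\kappa}$ with respect to $P$ has mass at most one. Complete it to a probability measure $R$ by an atom at a new point. Then $\Delta/\kappa=D(P\|R)\ge0$. Pinsker's inequality gives
$$\frac1\kappa\int L_-\,dP\le\int_{\{L<0\}}(e^{-L/\kappa}-1)\,dP=R(L<0)-P(L<0)\le\sqrt{\frac{\Delta}{2\kappa}}.$$
Now use $\int|L|\,dP=\Delta+2\int L_-\,dP$. ■

**Remark** The exponent $1/2$ in (3.2) is optimal for every nonzero valid $u$. Take $T$ as in Lemma 1, put $\varphi(x)=(-1)^{\sum_{j\in T}x_j}$, and let $P$ have density $1+\varepsilon\varphi$ with respect to the uniform measure on $\{0,1\}^N$. Then $L_u=u(T)\ln(1+\varepsilon\varphi)$. As $\varepsilon\to0$, we get $\int|L_u|dP\sim u(T)\varepsilon$ and $\Delta\sim u(T)\varepsilon^2/2$.

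## 4. THE FORMULA OUTSIDE THE SUPPORT

Lemma 3 gives no information on the set $\{f_N=0\}$. We examine this set by moving a small amount of mass into it.

**Lemma 4**
Let $u$ be valid and let the marginally continuous measure $P$ comply with $u$. Then, $\mu$-a.e., $\Pi_u^+\ge\Pi_u^-$, and either both products vanish or both are positive.

**Proof:** By Lemma 1, each set with $u(S)<0$ lies in a set with $u(T)>0$. Hence $\Pi_u^+=0$ $\mu$-a.e. on $\{\Pi_u^-=0\}$. It remains to prove $\Pi_u^+\ge\Pi_u^-$ a.e. on $\{\Pi_u^->0\}$.

Take the $\mu_i$ to be probability measures. The set $\{\Pi_u^->0\}$ is a countable union of sets
$$\{x\ ;\ f_S(x)=0\text{ for }S\in\mathcal Z,\quad 1/K\le f_S(x)\le K\text{ for }S\notin\mathcal Z\},$$
where $K$ is a positive integer and $\mathcal Z$ is a class on which $u\ge0$. Let $G$ be a measurable subset of one of them, with $\mu(G)>0$. Put $Q=\mu(\cdot|G)$ and $c=\sum_{S\in\mathcal Z}u(S)\ge0$.

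The marginal densities $q_S$ of $Q$ are bounded by $1/\mu(G)$. Where $q_S>0$, we have $f_S=0$ if $S\in\mathcal Z$, and $f_S\ge1/K$ otherwise. The measure $R=(1-\varepsilon)P+\varepsilon Q$ has marginal densities $r_S=(1-\varepsilon)f_S+\varepsilon q_S$. By Lemma 3,
$$0\le\frac{\Delta_u(R)}{\varepsilon}=\frac{1-\varepsilon}{\varepsilon}\int L_u^R\,dP+\int L_u^R\,dQ. \tag{4.1}$$

I. *The first integral.* By Lemma 3, $L_u^P=0$ $P$-a.e. So this integral equals $\sum_Su(S)\int\ln(r_S/f_S)\,dP$. For $S\in\mathcal Z$ the ratio is $1-\varepsilon$ $P$-a.e. For $S\notin\mathcal Z$ it is $1+\varepsilon(q_S/f_S-1)$, where $q_S/f_S$ is bounded and has $P$-mean one. Therefore
$$\int L_u^R\,dP=c\ln(1-\varepsilon)+O(\varepsilon^2).$$

II. *The second integral.* On $G$ we have $r_S=\varepsilon q_S$ for $S\in\mathcal Z$, and $\ln r_S\to\ln f_S$ uniformly for $S\notin\mathcal Z$. Each $\ln q_S$ is $Q$-integrable, because $q_S\ln q_S$ is bounded. Therefore
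$$\int L_u^R\,dQ=c\ln\varepsilon+\sum_{S\in\mathcal Z}u(S)\int\ln q_S\,dQ+\sum_{S\notin\mathcal Z}u(S)\int\ln f_S\,dQ+o(1).$$

III. *The limit.* If $c>0$, the right side of (4.1) tends to $-\infty$ as $\varepsilon\to0$. So $c=0$, and $u$ vanishes on $\mathcal Z$. Thus $\Pi_u^+>0$ on $G$, and the limit of (4.1) is $\int\ln(\Pi_u^+/\Pi_u^-)\,dQ\ge0$. Since $G$ was arbitrary, the claim follows. ■

**Lemma 5**
If $u$ is locally valid, every marginally continuous measure complying with $u$ satisfies the product formula.

**Proof:** Write $nu=\sum_jv_j$, where $v_j$ is rooted with root $T_j$. By Lemma 3 the quantities $\Delta_{v_j}(P)$ are nonnegative. Their sum is zero, so $L_{v_j}=0$ $P$-a.e. for every $j$. Since $L_{v_j}$ depends only on the coordinates in $T_j$, it vanishes $\mu$-a.e. on $\{f_{T_j}>0\}$.

Each root is contained in a maximal root $T$. Only the summands with root $T$ contribute to $nu(T)$, so $u(T)>0$ by Lemma 1. Consequently all $f_{T_j}$ are positive $\mu$-a.e. on $\{\Pi_u^+>0\}$. There $nL_u=\sum_jL_{v_j}=0$, that is, $\Pi_u^+=\Pi_u^-$. On $\{\Pi_u^+=0\}$ use Lemma 4. ■

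## 5. A FORMULA WHICH FAILS OUTSIDE THE SUPPORT

We show that the inequality in Lemma 4 can be strict. The construction uses three bits related by $\lambda_3=\max(\lambda_1,\lambda_2)$. The triple $(0,0,1)$ is impossible, although each of its pairs is possible. We build a valid inequality which never involves all three bits in one term, yet detects this triple. All variables in this section are finite-valued.

We need the Ahlswede–Körner lemma [12], [13, Lemma 2]. Given variables $X,Y,Z$ and $n$ independent copies of them, there is a function $W_n$ of $(X^n,Y^n)$ such that $H(J^n|W_n)=nH(J|Z)+o(n)$ for $J=X$, $Y$ and $XY$.

Take $n$ copies of all the variables under consideration, divide entropies by $n$, and pass to a convergent subsequence. The original entropies are unchanged, and all linear information inequalities hold in the limit. In this sense one may *adjoin* a variable $W$ with
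$$\begin{aligned}H(W)&=I(XY;Z),& I(X;Y|W)&=I(X;Y|Z),\\ H(W|X)&=I(Y;Z|X),& H(W|Y)&=I(X;Z|Y).\end{aligned} \tag{5.1}$$
Several such variables may be adjoined simultaneously.

**Def. 6** (the model $P_*$)
Let $e$ range over the pairs $12,13,23$. Let $\lambda_1,\lambda_2,t,t'$ and the three $t_e$ be independent fair bits, and let $\lambda_3=\max(\lambda_1,\lambda_2)$. Working modulo 2, put
$$t''=t+t',\quad y_i=\lambda_it\ \ (i=1,2,3),\quad s_e=t_e+t,\quad s'_e=t_e+t',\quad y_{e,i}=\lambda_it_e\ \ (i\in e).$$
Let $M$ be the set of these 24 variables and $P_*$ their distribution. Define
$$B=\{t,t',t'',\lambda_1,\lambda_2,\lambda_3,y_1,y_2,y_3\},\qquad C_e=\{t_e,s_e,s_e'\}\cup\{y_{e,i}\,;\,i\in e\}.$$
Let $B_e$ be $B$ without $\lambda_k$ and $y_k$, where $k\notin e$, and let $E_e=B_e\cup C_e$.

Consider all expressions $I(A;A'|A'')$ which vanish under $P_*$ and whose three arguments lie in a common $E_e$. The arguments may overlap, so conditional entropies are included. For any discrete measure over $M$, let $\theta$ be the sum of these expressions.

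**Lemma 6**
There is a positive integer $c$ such that every discrete measure over $M$ satisfies
$$H(y_{13,3}\,|\,\lambda_3)-H(y_{12,1},y_{12,2}\,|\,\lambda_1,\lambda_2)+c\,\theta\ge0. \tag{5.2}$$

**Proof:** We write $\approx$ and $\lesssim$ for equality and inequality up to an absolute constant times $\theta$. Thus any independence or functional dependence which $P_*$ has inside one $E_e$ may be used in approximate form.

The inequality involves only the marginals on the sets $E_e$. Keep the distribution of $B$, and resample the blocks $C_e$ independently given $B$, each from its conditional distribution given $B_e$. This preserves those marginals.

I. *An auxiliary variable.* In each of the triples $(t,t',t'')$, $(t,t_e,s_e)$ and $(t',t_e,s_e')$, the variables are pairwise independent under $P_*$, and any two determine the third. So all their entropies are $\approx h:=H(t)$.

Put $X=(t_e)_e$, $Y=(s_e)_e$ and $Z=(s_e')_e$. Since $I(t_e;B_e)\approx0$, we have
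$$H(X|B)=\sum_eH(t_e|B_e)\approx3h.$$
Hence $H(X)\approx3h$ and $I(X;B)\approx0$. The same holds for $Y$ and $Z$. The functional dependences now give
$$H(XY)\approx H(X,t)\approx4h,\qquad H(XZ)\approx H(X,t')\approx4h,$$
$$H(YZ)\approx H(Y,t'')\approx4h,\qquad H(XYZ)\approx H(X,t,t')\approx5h.$$
By (5.1) we can adjoin $W$ with
$$H(W)\approx2h,\qquad H(W|X)\approx0,\qquad I(X;Y|W)\approx0.$$
Moreover,
$$I(\lambda_i;XYW)\lesssim I(\lambda_i;X,t)\le I(\lambda_i;t)+I(B;X)\approx0.$$
Consequently $I(X;Y|W,\lambda_i)\le I(X;Y|W)+I(\lambda_i;XYW)\approx0$.

II. *What $W$ determines.* Let $G$ be empty or one of the $\lambda_i$. If $H(UV|XG)\approx0$ and $H(U|YGV)\approx0$, then
$$H(U|WGV)\approx I(U;Y|WGV)\le I(UV;Y|WG)\lesssim I(X;Y|WG)\approx0. \tag{5.3}$$
Let $e,e'$ be the two pairs containing $i$. Under $P_*$ we have
$$y_i=y_{e',i}+\lambda_is_{e'},\qquad y_{e,i}=y_i+\lambda_is_e,$$
and these relations lie inside $E_{e'}$ and $E_e$, respectively. So (5.3) applies with $G=\lambda_i$, $U=y_{e,i}$ and $V=y_{e',i}$, and gives
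$$H(y_{e,i}\,|\,W,\lambda_i,y_{e',i})\approx0. \tag{5.4}$$
It also applies with $G$ empty, $U=X$ and $V=t_{12}$, because $t=t_{12}+s_{12}$ and $t_e=t+s_e$. Thus $H(X|W,t_{12})\approx0$, and
$$3h\approx H(X|B)\lesssim H(W)+H(t_{12}|BW).$$
It follows that $I(t_{12};BW)\approx0$.

III. *Conclusion.* Put $F=(y_{12,1},y_{12,2})$. Since $H(F|t_{12},\lambda_1,\lambda_2)\approx0$ and $\lambda_1,\lambda_2\in B$, the last estimate yields $H(F|\lambda_1,\lambda_2)\approx H(F|BW)$.

Given $B$ and $W$, the variable $y_{13,3}$ approximately determines $F$ along the two chains
$$y_{13,3}\to y_{13,1}\to y_{12,1},\qquad y_{13,3}\to y_{23,3}\to y_{23,2}\to y_{12,2}.$$
Two of these steps use the relations $y_{13,1}=\lambda_1y_{13,3}$ and $y_{23,2}=\lambda_2y_{23,3}$ of $P_*$. The other three use (5.4). Hence
$$H(F|BW)\lesssim H(y_{13,3}|BW)\le H(y_{13,3}|\lambda_3).\qquad\blacksquare$$

Write (5.2) as $\sum_Sw(S)H(S)\ge0$. The coefficients are integers, and each $S$ which occurs is a nonempty subset of some $E_e$. To obtain an imset we must arrange (1.1) without introducing a term which involves all three bits.

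Let $N=M\times\{1,2,3\}$. Put $j^r=(j,r)$, $S^r=S\times\{r\}$ and $\hat E_e=E_e\times\{1,2,3\}$. For a discrete measure over $N$ put
$$\eta=\sum_e\sum_{j\in E_e}\sum_{r\ne s}I\big(j^r;\hat E_e\setminus\{j^r,j^s\}\,\big|\,j^s\big).$$

**Lemma 7**
There is a positive integer $c'$ such that every discrete measure over $N$ satisfies
$$\sum_Sw(S)\,I(S^1;S^2)+c'\eta\ge0. \tag{5.5}$$

**Proof:** Now $\approx$ and $\lesssim$ refer to errors bounded by an absolute constant times $\eta$. For each $j\in M$ adjoin $W_j$ by applying (5.1) to $(j^1,j^2,j^3)$. Then $H(W_j|j^1)$, $H(W_j|j^2)$ and $I(j^1;j^2|W_j)$ are all $\approx0$.

Fix $S\subset E_e$, and for $j\in S$ put $R_j=\hat E_e\setminus\{j^1\}$. Then
$$I(j^1;R_j|W_j)\le I(j^1;j^2|W_j)+I(j^1;R_j|j^2)+H(W_j|j^2)\approx0.$$
The tuple $W_S=(W_j)_{j\in S}$ is approximately determined by $S^2$, and $S^2\subset R_j$. So the chain rule gives
$$I(S^1;S^2|W_S)\le\sum_{j\in S}I(j^1;R_jW_S|W_j)\approx0.$$
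Since $W_S$ is also approximately determined by $S^1$,
$$I(S^1;S^2)\approx H(W_S)+I(S^1;S^2|W_S)\approx H(W_S).$$
Finally, $\sum_Sw(S)H(W_S)\ge0$ by Lemma 6. ■

**Assertion 1**
There are a valid imset $u$ over a set of 72 elements and a measure $P$ with binary variables such that $P$ complies with $u$, but $\Pi_u^+=2\,\Pi_u^->0$ at some point.

**Proof:** In (5.5), replace each conditional mutual information by the corresponding imset $i(\cdot,\cdot|\cdot)$. This defines an imset $u$, which is valid by Lemma 7. It vanishes on every set not contained in some $\hat E_e$.

Let $P$ arise from $P_*$ by repeating each coordinate three times. Then $\eta=0$ and $I(S^1;S^2)$ is the entropy of $P_*^S$. Under $P_*$ we have $\theta=0$, and both conditional entropies in (5.2) equal $\frac34\ln2$. Hence $\Delta_u(P)=0$.

Let $x\in\{0,1\}^M$ have $\lambda_3=1$ and all other coordinates zero. Its restriction to each $E_e$ has positive probability:

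- for $E_{12}$, set all seven independent bits to zero;
- for $E_{13}$, change only $\lambda_2$ to one;
- for $E_{23}$, change only $\lambda_1$ to one.

So both products are positive at the tripled point $\hat x$. The terms of $\eta$ contribute zero to $L_u(\hat x)$, and $i(S^1,S^2|\emptyset)$ contributes $-\ln P_*^S(x_S)$. Thus $L_u(\hat x)=-\sum_Sw(S)\ln P_*^S(x_S)$.

The terms of $\theta$ contribute zero as well. Each is a CI-statement of $P_*$ inside some $E_e$, evaluated at a point of positive marginal probability. What remains is
$$-\ln P_*(y_{13,3}=0\,|\,\lambda_3=1)+\ln P_*(y_{12,1}=y_{12,2}=0\,|\,\lambda_1=\lambda_2=0)=\ln2.\qquad\blacksquare$$

## 6. THE EQUIVALENCE THEOREM

One more lemma shows that validity is necessary. The main result then follows.

**Lemma 8**
If neither $u$ nor $-u$ is valid, some strictly positive discrete measure complies with $u$ but does not satisfy the product formula.

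**Proof:** Choose discrete measures with $\Delta_u(P_0)>0>\Delta_u(P_1)$. By continuity of entropy, we may assume that they are strictly positive on the same space. For $P_\tau=(1-\tau)P_0+\tau P_1$,
$$\frac{d}{d\tau}\Delta_u(P_\tau)=\sum_x\big(P_1(x)-P_0(x)\big)L_u^{P_\tau}(x).$$
This derivative is nonzero for some $\tau$. For that $\tau$, the measure $P'=P_\tau$ has a nonconstant function $L_u^{P'}$.

Form products of measures coordinatewise, so that each variable becomes a pair. Both $L_u$ and $\Delta_u$ are additive under this operation. For large $n$, the number $-\Delta_u(P')$ lies between $\Delta_u(P_1^{\otimes n})$ and $\Delta_u(P_0^{\otimes n})$. So some mixture $P''$ of these two powers has $\Delta_u(P'')=-\Delta_u(P')$.

The strictly positive measure $P'\otimes P''$ complies with $u$. Its function $L_u$ is $L_u^{P'}(x')+L_u^{P''}(x'')$, which is not constant. ■

**THEOREM**
Let $u$ be a nonzero imset. For a marginally continuous measure $P$, consider the following conditions, the last one only if $u$ is structural:

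(a) $P$ satisfies the product formula given by $u$;

(b) $P$ satisfies that formula on its support;

(c) $P$ complies with $u$;

(d) $A\perp B\,|\,C$ holds in $P$ for every $\langle A,B,C\rangle\in I_u$.

1. Conditions (b) and (c) are equivalent for all marginally continuous $P$ **if and only if** $u$ or $-u$ is valid. If neither is valid, the equivalence already fails for a strictly positive discrete measure.

2. If $u$ is valid, every marginally continuous $P$ satisfies
$$\int e^{-L_u/\kappa(u)}dP\le1,\qquad 0\le\Delta_u(P)\le\int|L_u|\,dP\le\Delta_u(P)+\sqrt{2\kappa(u)\Delta_u(P)}.$$
The constant $\kappa(u)$ in the first inequality is the least possible. Moreover, (c) implies that, $\mu$-a.e., $\Pi_u^+\ge\Pi_u^-$ and the two products vanish simultaneously.

3. If $u$ is locally valid, then (a), (b) and (c) are equivalent for all marginally continuous $P$. If $u$ is structural, they are also equivalent to (d).

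4. There is a valid imset for which (c) does not imply (a), even for binary variables.

**Proof:** Part 2 consists of Lemmas 2, 3 and 4, and part 4 is Assertion 1.

For part 1, note that (b) and (c) are unchanged when $u$ is replaced by $-u$. For valid $u$ their equivalence follows from (3.2). The converse is Lemma 8, since (a) and (b) coincide for strictly positive discrete measures.

In part 3, (a)⇒(b)⇒(c) is immediate, and (c)⇒(a) is Lemma 5. Applied to the rooted imset $v=i(A,B|C)$, this shows that $A\perp B\,|\,C$ holds iff $\Delta_v(P)=0$.

Now let $u$ be structural. Suppose that (c) holds and that $nu-v$ is structural. Then $0=\Delta_v(P)+\Delta_{nu-v}(P)$, and both terms are nonnegative by Lemma 3. So $\Delta_v(P)=0$, which proves (d).

Conversely, write $nu$ as a sum of imsets $i(A,B|C)$. All the triplets which occur belong to $I_u$. Under (d), each summand $v$ has $\Delta_v(P)=0$, and (c) follows. ■

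**Consequence 1**
For an imset with $u(N)\ne0$, the following statements are equivalent:

- (a)⇔(c) for all discrete measures;
- (a)⇔(c) for all marginally continuous measures;
- $u$ or $-u$ is valid.

**Proof:** A valid imset with $u(N)\ne0$ is rooted. Use part 3 and Lemma 8. ■

**Example 2**
A marginally continuous measure complies with the Zhang–Yeung imset $z$ of Example 1 iff
$$f_{acd}^4\,f_{bcd}\,f_{ab}\,f_a\,f_c^2\,f_d^2=f_{ac}^3\,f_{ad}^3\,f_{cd}^3\,f_{bc}\,f_{bd}\qquad P\text{-a.e.}$$
For the nonstructural rooted imset $z'$, complying is equivalent to the full product formula.

The last consequence relies on two cited results. Chen [15, Theorem 2] proves that validity of $\sum_Sc_SH(S)\ge0$ for all discrete measures is undecidable when the integer coefficients are given as input. Chan [16] proves that such an inequality is valid iff all the numbers $r_j=\sum_{S\ni j}c_S$ are nonnegative and the inequality remains valid after $\sum_jr_jH(j\,|\,N\setminus j)$ is subtracted from its left side.

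**Consequence 2**
No algorithm decides, given $N$ and $u$, whether (a)⇔(c) holds for all discrete measures.

**Proof:** After Chan's subtraction, the left side has the form $\Delta_u$ for an imset $u$. So validity of imsets is undecidable.

Add a new element $o$ to $N$ and put $u'=u+i(o,N|\emptyset)$. If $u$ is valid, so is $u'$. The converse follows by taking the new variable to be constant. Since $u'(N\cup\{o\})=1$, Lemma 1 shows that $-u'$ is not valid. By Consequence 1, (a)⇔(c) holds for $u'$ and all discrete measures exactly when $u$ is valid. ■

## CONCLUSIONS

The equivalence between complying with an imset and its product formula on the support characterizes, up to sign, the balanced information inequalities. For all of them it holds for marginally continuous measures, with an error bound whose constant depends only on the imset. For structural imsets the full theorem of [1,2] holds without finite multiinformation.

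Outside the support the situation is settled when $u(N)\ne0$ and for locally valid imsets. For the remaining valid imsets the formula holds as an inequality, which Section 5 shows can be strict. We do not determine which of these imsets always give equality, nor the smallest basic set on which equality can fail.

## REFERENCES

1. M. Studený, Description of conditional independence structures by means of imsets: a connection with product formula validity, in Uncertainty in Intelligent Systems (B. Bouchon-Meunier, L. Valverde, R. R. Yager, eds.), Elsevier, 1993, 179–194.
2. M. Studený, Probabilistic Conditional Independence Structures, Springer, London, 2005.
3. Z. Zhang and R. W. Yeung, On characterization of entropy function via information inequalities, IEEE Transactions on Information Theory 44 (1998) 1440–1452.
4. F. Cheng, R. W. Yeung, Y. Shen, K. W. Shum, S. Yang and L. Zhou, The Zhang–Yeung inequality via convexity and optimal transport, arXiv:2612.41194.
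5. G. Jakhar, G. R. Kurri, S. Chillara and V. M. Prabhakaran, On Han- and Shearer-type information inequalities: equality conditions and combinatorial applications, arXiv:2610.18693.
6. C. Majenz, Constraints on multipartite quantum entropies, arXiv:1810.12845.
7. E. A. Carlen and D. Cordero-Erausquin, Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities, Geometric and Functional Analysis 19 (2009) 373–405.
8. T. Kaced, A. Romashchenko and N. Vereshchagin, Conditional information inequalities and combinatorial applications, arXiv:1501.04867.
9. D. Hammer, A. Romashchenko, A. Shen and N. Vereshchagin, Inequalities for Shannon entropy and Kolmogorov complexity, Journal of Computer and System Sciences 60 (2000) 442–464.
10. M. Abo Khamis, H. Q. Ngo and D. Suciu, PANDAExpress: a simpler and faster PANDA algorithm, preprint, 2025.
11. A. R. Barron, Entropy and the central limit theorem, Annals of Probability 14 (1986) 336–342.
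12. K. Makarychev, Y. Makarychev, A. Romashchenko and N. Vereshchagin, A new class of non-Shannon-type inequalities for entropies, Communications in Information and Systems 2 (2002) 147–166.
13. T. Kaced, Equivalence of two proof techniques for non-Shannon-type inequalities, arXiv:1302.2994.
14. G. Yashfe, On the recognition problem for limits of entropy polymatroids, preprint, 2025.
15. R. Chen, Undecidability of bag query containment and unconditional linear information inequalities, arXiv:2612.24918.
16. T. H. Chan, Balanced information inequalities, IEEE Transactions on Information Theory 49 (2003) 3261–3267.
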